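\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\ZZ}{\mathfrak Z}
\newcommand{\HH}{\mathfrak H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Identification and Asymptotic Inference in Stochastic Differential Equations with Time-Varying Covariates Subject to Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study systems of stochastic differential equations ($SDE$s), observed continuously on a fixed time interval, in which every subject has its own coefficients on $p$ time-varying covariates. The covariates may react in an unspecified way to the past response and to the unobserved coefficients. In discrete time, even the mean coefficient is known to be unidentified in general. We show that in continuous time, when the state-dependent drift factor and the diffusion coefficient are known, the answer is decided by the regularity of the covariate paths. Over non-degenerate paths of exact non-integer order $H$, the joint law of the coefficients and the data is identified if and only if $H\notin\{1/2,3/2,\ldots,p-1/2\}$. Over nowhere collinear H\"older paths of order $s$, it is identified if and only if $s\ge p-1/2$. In the excluded cases, two models with Gaussian random effects and different means generate the same data. If $2H$ is not an integer, the diffusion coefficient is smooth and some covariate has an effect, an unknown analytic drift factor is also identified, up to scale. Finally, for a known non-vanishing drift factor, and for perturbed fractional or smooth covariates under non-degeneracy and moment conditions, we construct exactly unbiased estimators of each subject's coefficients. They yield $\sqrt n$-consistent and asymptotically normal inference without a model for the feedback.
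\\[2mm]
{\it {\bf Keywords:} Arbitrage; Asymptotic normality; Feedback; Fractional Brownian motion; Identification; Random effects.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Systems of stochastic differential equations ($SDE$s) with subject-specific coefficients describe populations whose members share one kind of dynamics but respond to their environment by different amounts. \citet{Delattre13} developed likelihood theory for a random multiplicative effect, as the number $n$ of subjects grows and the observation time stays bounded. \citet{Maitra16} brought in time-varying covariates (see also \citet{Ruse20}). Once known transformations are absorbed into the covariates, their random effects model reads
\begin{equation}
dX_i(t)=\left(\xi^i_0+\xi^i_1z_{i1}(t)+\cdots+\xi^i_pz_{ip}(t)\right)b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\quad i=1,\ldots,n.
\label{eq:system}
\end{equation}
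They treat the covariates as given functions and the vectors $\xi^i$ as a Gaussian sample.

Many covariates of interest are not given in advance. A dose is adjusted in the light of the patient's past response, and also of a sensitivity that the physician perceives but the data do not record. This is called \emph{feedback}. In its presence the likelihood contains an unknown factor that depends on $\xi^i$. One question then comes before any asymptotic theory: do the data determine the distribution of $\xi^i$, or at least its mean?

For panels with a fixed number of discrete periods, the known answers are largely negative. Without feedback, the mean and further features of the coefficients can be identified (\citet{Chamberlain92}, \citet{Arellano12}). With feedback, \citet{Chamberlain22} showed that average effects are not identified once a slope is heterogeneous as well as the intercept. \citet{Lee26} extended this to a continuous regressor and derived bounds, and \citet{BDG25} found no informative feedback-robust moment restriction in a Gaussian random coefficients model. \citet{Bonhomme25} surveys the problem. Point identification has been restored by requiring that the feedback not depend on the effects (\citet{Botosaru26}), or by means of covariates that are independent of them (\citet{Tang26}). In continuous time, \citet{Pennig26} identify common coefficients of a stationary system from an external instrument. We know of no earlier identification result for (\ref{eq:system}) under unrestricted feedback.

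In this work we answer the question for the two standard scales of path regularity. The paths are observed continuously, and $b$ and $\sigma$ are known, except in (c).
\begin{itemize}
\item[(a)] For covariates of exact non-integer order $H$, such as fractional Brownian motions and their integrals, the whole joint law of $(\xi,X,z)$ is identified if and only if
\[
H\notin\left\{\tfrac12,\tfrac32,\ldots,p-\tfrac12\right\}.
\]
For nowhere collinear covariates of H\"older order $s$, it is identified if and only if $s\ge p-\frac12$ (Theorem \ref{thm:main}). No moment of $\xi$ is assumed.
\item[(b)] In every excluded case there are two indistinguishable models, with bounded covariates and Gaussian effects, in which a mean slope has opposite signs (Theorem \ref{thm:main}). Diffusion covariates, the kind simulated by \citet{Maitra16}, lie in an excluded class.
\item[(c)] If $2H$ is not an integer, $\sigma$ is smooth and some covariate has an effect, then an unknown analytic $b$ is identified as well, up to scale (Theorem \ref{thm:b}).
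\item[(d)] For one covariate and integrable effects, the mean slope is identified whenever the covariate has no absolutely continuous local martingale measure. A converse holds under boundedness conditions (Theorem \ref{thm:arb}).
\item[(e)] For perturbed fractional covariates with $2H$ not an integer, and for smooth covariates with invertible Wronskian matrix, each $\xi^i$ has an explicit, exactly unbiased estimator. This needs a non-vanishing $b$ and moment conditions. It gives $\sqrt n$ inference in the $iid$ and non-$iid$ set-ups (Theorem \ref{thm:clt}).
\end{itemize}

The identification results rest on a single object, a vector martingale that is at all times orthogonal to the covariate vector. Such martingales are the dual variables of stochastic controllability (\citet{Peng94}). Our way of excluding them is in the spirit of the lemma of \citet{Norris86} and its fractional version (\citet{Baudoin07}). Our way of turning one into two indistinguishable models uses the Kalman--Bucy equations, and is related to the undetectable informed trading of \citet{Back92}. The estimator combines lagged differences as instruments (\citet{Anderson82}), the predictability of fractional increments (\citet{Rogers97}), and the device of \citet{Lebeau95} of iterating approximate controls on shrinking intervals.

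Section \ref{sec:model} describes the model, and Section \ref{sec:criterion} proves the martingale criterion. We verify the criterion for the two scales in Section \ref{sec:verify}. Sections \ref{sec:b} and \ref{sec:one} treat an unknown $b$ and a single covariate, respectively. Section \ref{sec:est} deals with estimation, and Section \ref{sec:conclusion} concludes.

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|_\infty$ for the supremum over time, and ``$\stackrel{\mathcal L}{\rightarrow}$'' for convergence in distribution. Martingales and semimartingales are taken to be c\`adl\`ag, and their standard properties are used as in \citet{Protter05}.

\section{The $SDE$ set-up}
\label{sec:model}

\subsection{Time-varying covariates with feedback}

We drop the subject index until Section \ref{sec:est} and take the time interval to be $[0,1]$. Put $g_t=(1,z_t^T)^T$, where $z_t\in\R^p$ and $p\ge1$. The coordinates of $\R^{p+1}$ are numbered $0,\ldots,p$, with unit vectors $e_0,\ldots,e_p$. The following is assumed throughout.
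\begin{itemize}
\item[(H1)] The functions $b$ and $\sigma$ are $C^1$ on $\R$ and of at most linear growth, $\sigma>0$, and $\{b=0\}$ has Lebesgue measure zero.
\end{itemize}

A \emph{structure} consists of a probability space with a filtration $(\G_t)$ satisfying the usual conditions, a $(\G_t)$-Wiener process $W$, a $\G_0$-measurable vector $\xi\in\R^{p+1}$, and continuous adapted processes $X$ and $z$, such that
\begin{equation}
dX_t=\xi^Tg_t\,b(X_t)\,dt+\sigma(X_t)\,dW_t .
\label{eq:sde}
\end{equation}
Thus the covariates cannot anticipate the noise. They may depend in any other way on $\xi$, on the past of $X$ and on further unobserved variables. By the occupation formula, almost surely $b(X_t)\ne0$ for almost every $t$.

The \emph{observed law} $P$ is the law of $(X,z)$, and the \emph{full law} is that of $(\xi,X,z)$. The full law is \emph{identified over} a set of covariate paths if any two structures with $z$ almost surely in that set, and with the same observed law, have the same full law.

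Let $(\F_t)$ be the usual $P$-augmentation of the filtration of $(X,z)$ on path space. Conditional expectations given $\F_t$ are regarded as random variables on this space. They can therefore be compared across structures that share $P$. Since $\F_1=\F_{1-}$, every $(\F_t)$-martingale is continuous at $t=1$.

\subsection{Classes of covariate paths}

A path $z$ is \emph{nowhere collinear} if there is no $c\ne0$ with $c^Tg_t=0$ throughout an interval. For $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let $\HH_s$ be the set of nowhere collinear $C^k$ paths whose $k$-th derivative is $\alpha$-H\"older.

Write $t_j=j2^{-n}$ and $\Delta_jy=y_{t_{j+1}}-y_{t_j}$. A path $y$ in $\R^p$ has \emph{exact order} $h\in(0,1)$ if it is $\alpha$-H\"older for every $\alpha<h$ and, for every $t$,
\begin{equation}
2^{n(2h-1)}\sum_{t_j<t}\Delta_jy\,(\Delta_jy)^T\longrightarrow\int_0^t\Lambda_u\,du\qquad(n\to\infty),
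\label{eq:order}
\end{equation}
where $\Lambda_u$ may depend on the path and is positive definite for almost every $u$. For $H=k+h$, let $\ZZ_H$ be the set of $C^k$ paths whose $k$-th derivative has exact order $h$.

Fractional Brownian motion with Hurst index $h$ has exact order $h$ (\citet{Gladyshev61}), and adding a path of H\"older order greater than $h$ preserves this. An It\^o process with continuous coefficients and invertible diffusion matrix has exact order $\frac12$. Indeed, after localization the error in (\ref{eq:order}) is $O(2^{-n/2})$ in $L^2$, and the Borel--Cantelli lemma applies. Positivity of $\Lambda$ excludes collinearity, so that
\begin{equation}
\ZZ_H\subset\HH_s\qquad\text{for }s<H.
\label{eq:incl}
\end{equation}

\subsection{Likelihood and conditional moments}

Define the observable quantities
\[
m_t=\frac{b(X_t)}{\sigma(X_t)}\,g_t,\qquad U_t=\int_0^t\frac{m_u}{\sigma(X_u)}\,dX_u,\qquad V_t=\int_0^tm_um_u^T\,du .
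\]
The response contributes the factor $\exp(\xi^TU_t-\frac12\xi^TV_t\xi)$ to the likelihood. Although the factor contributed by the covariates is unknown, the conditional law of $\xi$ has light tails.

\begin{lemma}
\label{lem:tails}
In every structure, $E[e^{|\xi|}\mid\F_t]<\infty$ almost surely on the event that $V_t$ is positive definite.
\end{lemma}
\begin{proof}
The process $\exp(-\xi^TU_t+\frac12\xi^TV_t\xi)$ is the stochastic exponential of $-\int\xi^Tm\,dW$, so its expectation is at most $1$. If $\lambda>0$ is the least eigenvalue of $V_t$, the exponent is at least $|\xi|-(1+|U_t|)^2/(2\lambda)$. The subtracted term is $\F_t$-measurable.
\end{proof}

Fix $r\in[0,1)$ and $A\in\F_r$, and put $\pi_t(f)=E[\one_Af(\xi)\mid\F_t]$ for $t\ge r$. We say that a process $S$ has \emph{drift} $\dot S$ if $S_t-S_r-\int_r^t\dot S_u\,du$ is an $(\F_t)$-local martingale. A right-continuous drift is unique on $[r,1)$. We need the following part of the usual filtering equation.

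\begin{lemma}
\label{lem:drift}
Let $\varphi\in C^2(\R)$ and $E[\one_A(1+|\xi|)|f(\xi)|]<\infty$. Then $\varphi(X_t)\pi_t(f)$ has drift
\[
\tfrac12(\sigma^2\varphi'')(X_t)\,\pi_t(f)+(b\varphi')(X_t)\,g_t^T\pi_t(f\xi).
\]
\end{lemma}
\begin{proof}
Let $\tau\ge r$ be an $(\F_t)$-stopping time that does not exceed the first time after $r$ at which $|X|+|z|\ge N$. The variable $\one_Af(\xi)$ is integrable and $\G_r$-measurable. It\^o's formula therefore gives
\[
E\left[\one_Af(\xi)\{\varphi(X_\tau)-\varphi(X_r)\}\right]=E\int_r^\tau\one_Af(\xi)\left\{\tfrac12(\sigma^2\varphi'')(X_t)+(b\varphi')(X_t)\,g_t^T\xi\right\}dt .
\]
Condition the three terms on $\F_\tau$, $\F_r$ and $\F_t$, respectively. As $\tau$ and $N$ are arbitrary, the assertion follows.
\end{proof}

\section{A martingale criterion for identification}
\label{sec:criterion}

An \emph{annihilator} of an observed law $P$ is an $\R^{p+1}$-valued $(\F_t)$-martingale $(M_t)_{r\le t\le1}$, for some $r<1$, such that
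\[
M_t^Tg_t=0\qquad\text{for all }t\in[r,1].
\]
By right-continuity, and continuity at $t=1$, it suffices that this hold for almost every $t$.

\subsection{Identification in the absence of annihilators}

\begin{theorem}
\label{thm:crit}
Assume (H1). If every annihilator of $P$ is zero, then all structures with observed law $P$ have the same full law.
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto the kernel of $V_1$. Then $\Pi m_t=0$ for almost every $t$, and hence $\Pi g_t=0$ for all $t$. The rows of $E[\Pi\mid\F_t]$ are thus annihilators, so $\Pi=0$. Consequently, almost surely, $V_r$ is positive definite for some rational $r<1$.

Take two structures with observed law $P$, and mark the second with a tilde. Let $A\in\F_r$ be the event on which both $E[e^{|\xi|}\mid\F_r]$ and $\tilde E[e^{|\tilde\xi|}\mid\F_r]$ are at most $N$. By Lemma \ref{lem:tails}, these events, for rational $r$ and integer $N$, cover a set of probability one.

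For a polynomial $f$ put $D(f)=\pi(f)-\tilde\pi(f)$. This is a martingale on $[r,1]$, and $D(1)=0$. Suppose that $D(f)=0$. By Lemma \ref{lem:drift} with $\varphi(x)=x$, the zero process $X_tD_t(f)$ has drift $b(X_t)\,g_t^TD_t(f\xi)$. Hence $D(f\xi)$ is an annihilator, and so it vanishes. By induction on the degree, $D_1(f)=0$ for every monomial $f$.

On $A$, the two conditional laws of $\xi$ given $(X,z)$ therefore have the same moments. They also have a finite exponential moment almost surely, so they coincide.
\end{proof}

\subsection{Non-identification in the presence of an annihilator}

For the converse we start from a filtered space, with filtration $(\mathcal H_t)$, that carries a Wiener process $Y$, the solution of $dX=\sigma(X)\,dY$ with a fixed initial value, a continuous adapted process $z$, and a continuous $\R^{p+1}$-valued martingale $M$. Put $v_t=\int_0^t(b/\sigma)^2(X_u)\,du$. The regularity conditions are as follows, for constants $K$ and $c\ge1$.
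\begin{itemize}
\item[(1)] $M^Tg\equiv0$ and $\langle M,Y\rangle=0$.
\item[(2)] $\int_0^1(1+v_t)^2\,d\tr\langle M\rangle_t\le K$.
\item[(3)] There is a non-empty set $\mathcal S$ of coordinates such that $\sum_{l\in\mathcal S}(g^l_t)^2\le c$ for all $t$, and $M^l$ is constant in time for $l\notin\mathcal S$.
\end{itemize}

\begin{theorem}
\label{thm:twin}
Assume (H1) and conditions (1)--(3), and let $4c^2K\eps^2<1$. There are two structures with a common observed law, equivalent to the law of the given $(X,z)$, whose effects are integrable and satisfy $E\xi^\pm=\pm\eps EM_0$. Moreover, $\xi^\pm_l=\pm\eps M_0^l$ for $l\notin\mathcal S$. If $M_0$ is non-random and $\mathcal S$ contains all coordinates, then $\xi^\pm\sim N(\pm\eps M_0,I)$.
\end{theorem}
\begin{proof}
\emph{Step 1: a Riccati equation.} On the coordinates in $\mathcal S$, solve pathwise
\[
dJ_t=m_tm_t^T\,dt+\eps^2J_t\,d\langle M\rangle_t\,J_t,\qquad J_0=I .
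\]
The local solution is adapted, symmetric and non-decreasing. As long as $|J|\le2c(1+v)$, we have
\[
|J_t|\le1+cv_t+4c^2K\eps^2<2c(1+v_t).
\]
So the bound is never reached and $J$ exists on $[0,1]$. Let $\Sigma_t$ be $J_t^{-1}$, extended by zeros to the other coordinates. Then $\Sigma_t\ge0$ and
\begin{equation}
d\Sigma_t=-\Sigma_tm_tm_t^T\Sigma_t\,dt-\eps^2\,d\langle M\rangle_t .
\label{eq:riccati}
\end{equation}

\emph{Step 2: the observed law.} Let $\mu$ solve the linear equation $d\mu=\Sigma m\,(dY-m^T\mu\,dt)$ with $\mu_0=0$. Its coordinates outside $\mathcal S$ vanish, so $|\mu^Tg|\le\sqrt c\,|\mu|$. Let $L$ be the stochastic exponential of $\int\mu^Tm\,dY$. We claim that $EL_1=1$.

Let $\tau_N$ be the first time that $|\mu|+|X|\ge N$, and let $Q_N$ be the probability with density $L_{\tau_N\wedge1}$. Under $Q_N$, the process $\mu$ stopped at $\tau_N$ is a martingale. By (\ref{eq:riccati}), its quadratic variation has trace at most $p+1$. Until $|\mu|$ reaches a level $\ell$, the coefficients of $X$ grow at most linearly, so $\sup X^2$ up to that time has $Q_N$-mean at most a constant $C_\ell$. Hence
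\[
Q_N(\tau_N\le1)\le\frac{p+1}{\ell^2}+\frac{C_\ell}{(N-\ell)^2},\qquad N>\ell,
\]
and $EL_1\ge Q_N(\tau_N>1)\to1$.

From now on we work under the equivalent probability with density $L_1$. It agrees with the original one on $\mathcal H_0$. The process $\nu=Y-\int\mu^Tm\,dt$ is a Wiener process, and $d\mu=\Sigma m\,d\nu$. By (1) and (2), $M$ is still a martingale.

\emph{Step 3: the two effects.} Put $\mu^\pm=\mu\pm\eps M$. For either sign,
\[
\langle\mu^\pm\rangle_t=\Sigma_0-\Sigma_t,\qquad d\langle\mu^\pm,\nu\rangle_t=\Sigma_tm_t\,dt,\qquad m_t^T\mu_t^\pm=m_t^T\mu_t .
\]
Adjoin $\eta\sim N(0,I)$, independent of $\mathcal H_1$, and set $\xi^\pm=\mu^\pm_1+\Sigma_1^{1/2}\eta$. For $u\in\R^{p+1}$, the bounded process $\chi_t=\exp(\mathrm iu^T\mu_t^\pm-\frac12u^T\Sigma_tu)$ satisfies $d\chi=\mathrm i\chi\,u^Td\mu^\pm$. It is therefore a martingale, and $\chi_t=E[e^{\mathrm iu^T\xi^\pm}\mid\mathcal H_t]$. In other words, $\xi^\pm\sim N(\mu^\pm_t,\Sigma_t)$ given $\mathcal H_t$. Taking $t=0$ gives the assertions on $\xi^\pm$.

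It remains to check (\ref{eq:sde}). Define
\[
W^\pm_t=Y_t-\int_0^tm_s^T\xi^\pm\,ds=\nu_t-\int_0^tm_s^T(\xi^\pm-\mu^\pm_s)\,ds ,
\]
and stop $\nu$, $W^\pm$ and the integrals below when $|m|$ first reaches $N$. For $r<t$,
\begin{align*}
E\left[e^{\mathrm iu^T\xi^\pm}(\nu_t-\nu_r)\,\middle|\,\mathcal H_r\right]
&=E\left[\int_r^t\mathrm i\chi_s\,u^T\Sigma_sm_s\,ds\,\middle|\,\mathcal H_r\right]\\
&=E\left[e^{\mathrm iu^T\xi^\pm}\int_r^tm_s^T(\xi^\pm-\mu_s^\pm)\,ds\,\middle|\,\mathcal H_r\right].
\end{align*}
The first equality uses $\langle\chi,\nu\rangle$. The second uses the Gaussian identity $E[e^{\mathrm iu^T\xi^\pm}(\xi^\pm-\mu^\pm_s)\mid\mathcal H_s]=\mathrm i\chi_s\Sigma_su$. Since $u$ and $N$ are arbitrary, $W^\pm$ is a continuous local martingale for $\mathcal H_t\vee\sigma(\xi^\pm)$, and so for the usual augmentation of this filtration. By L\'evy's theorem it is a Wiener process. The equation $dX=\sigma(X)\,dY$ is now (\ref{eq:sde}) for both signs, with the same $(X,z)$.
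\end{proof}

Steps 2 and 3 use only that $\Sigma$ is a non-negative solution of (\ref{eq:riccati}), supported on $\mathcal S$, with a non-random initial value. For example, let $b=\sigma=1$, let $z$ be a scalar Brownian motion independent of $Y$, and take $M=(-z,1)^T$ and $\mathcal S=\{0\}$. Then $\Sigma_t=\eps\cot(\eps t+\delta)$ is such a solution if $\eps,\delta>0$ and $\eps+\delta<\pi/2$. For every $\eps<\pi/2$, a population in which all slopes equal $\eps$ can thus produce the same data as one in which they all equal $-\eps$.

\section{Identification in the fractional and H\"older set-ups}
\label{sec:verify}

Let $M$ be an annihilator and let $z$ be $C^k$. Suppose that $M^Tg^{(j)}\equiv0$ for some $j<k$. Integration by parts gives $\int(g^{(j)})^TdM=-\int M^Tg^{(j+1)}dt$. This is a continuous local martingale of finite variation, so it is zero. Therefore
\begin{equation}
M^Tg^{(j)}\equiv0,\qquad j=0,\ldots,k.
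\label{eq:deriv}
\end{equation}

\subsection{Verification of the criterion in the fractional set-up}
\label{subsec:frac}

\begin{lemma}
\label{lem:rough}
Let $y$ be adapted and almost surely of exact order $h\ne\frac12$. If $S$ is an $\R^p$-valued semimartingale on $[r,1]$ and $S^Ty$ is a semimartingale, then $S=0$ on $[r,1)$.
\end{lemma}
\begin{proof}
Extend $S$ by zero to $[0,r)$, and put $\mathcal T_n=\sum_j(S_{t_j}^T\Delta_jy)^2$. A c\`adl\`ag path is a uniform limit of step functions, so (\ref{eq:order}) gives
\[
2^{n(2h-1)}\mathcal T_n\longrightarrow\int_0^1S_t^T\Lambda_tS_t\,dt\qquad\text{almost surely}.
\]
It suffices to show that the left side tends to zero in probability.

We use the following fact. For a semimartingale $Z$ and predictable $|\theta|\le1$, the sums $\sum_j(\Delta_j\int\theta\,dZ)^2$ are bounded in probability, uniformly in $n$ and $\theta$. This follows on writing $Z$ as a locally square integrable martingale plus a process of finite variation.

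Let $h<\frac12$. Since $S_{t_j}^T\Delta_jy=\Delta_j(S^Ty)-y_{t_{j+1}}^T\Delta_jS$, we have $\mathcal T_n=O_P(1)$, which is enough.

Let $h>\frac12$, and choose $\alpha$ with $\max(\frac12,2h-1)<\alpha<h$. The semimartingale $Z=S^Ty-\int y^TdS$ satisfies
\[
\Delta_jZ=S_{t_j}^T\Delta_jy+\epsilon_j,\qquad\epsilon_j=(\Delta_jy)^T\Delta_jS-\int_{(t_j,t_{j+1}]}(y_u-y_{t_j})^TdS_u .
\]
With probability tending to one, $y$ oscillates by at most $2^{-n\alpha}$ on every $[t_j,t_{j+1}]$. Truncating the integrand at that level and using the fact above, we get $\sum_j\epsilon_j^2=O_P(2^{-2n\alpha})$. Also $\mathcal T_n=O_P(2^{n(1-2\alpha)})$. Hence $Z$ has zero quadratic variation, and so it is continuous and of finite variation. Since $\max_j|\Delta_jZ|=O_P(2^{-n\alpha})$, it follows that $\sum_j(\Delta_jZ)^2=O_P(2^{-n\alpha})$. Thus $\mathcal T_n=O_P(2^{-n\alpha})$, which is enough because $\alpha>2h-1$.
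\end{proof}

Now let $z\in\ZZ_{k+h}$ almost surely, with $h\ne\frac12$. Let $M$ be an annihilator and $S=(M^1,\ldots,M^p)^T$. By (\ref{eq:deriv}), $S^Tz^{(k)}$ equals $-M^0$ if $k=0$, and equals zero if $k\ge1$. Lemma \ref{lem:rough} gives $S=0$, and then $M^0=-S^Tz=0$. So Theorem \ref{thm:crit} applies.

\subsection{Verification of the criterion in the H\"older set-up}
\label{subsec:holder}

\begin{lemma}
\label{lem:half}
A continuous semimartingale with $\frac12$-H\"older paths has finite variation.
\end{lemma}
\begin{proof}
Let $L$ be its local martingale part and $D$ its finite variation part. The H\"older condition makes $\langle L\rangle$ Lipschitz. Write $L=B_{\langle L\rangle}$ for a Brownian motion $B$. By the law of the iterated logarithm and Fubini's theorem, almost surely $\limsup_{\delta\downarrow0}|B_{u+\delta}-B_u|/\sqrt\delta=\infty$ for almost every $u$. This therefore holds at $u=\langle L\rangle_t$ for $d\langle L\rangle$-almost every $t$. For $d\langle L\rangle$-almost every $t$ it is also true that $\langle L\rangle$ has a positive derivative and that $D$ is differentiable. The H\"older condition fails at such a point. Hence $\langle L\rangle=0$.
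\end{proof}

Let $z\in\HH_s$ almost surely, with $s\ge p-\frac12$. Then $g$ is $C^{p-1}$ and $g^{(p-1)}$ is $\frac12$-H\"older. Define $\omega_t\in\R^{p+1}$ by
\[
\omega_t^Tx=\det\left(g_t,g'_t,\ldots,g_t^{(p-1)},x\right),\qquad x\in\R^{p+1}.
\]
The process $\omega$ is adapted, $\frac12$-H\"older and orthogonal to $g$.

We first show that the open set $\{t:\omega_t\ne0\}$ is dense, by the classical argument on Wronskians (see \citet{Bocher01}). Suppose that $\omega=0$ on an open interval. Let $j$ be the largest integer such that $g,\ldots,g^{(j-1)}$ are linearly independent at some point $t_0$ of that interval. Then $1\le j\le p-1$. Near $t_0$, the vector $g^{(j)}$ is a combination of these vectors with continuous coefficients. If $c\neq0$ is orthogonal to them at $t_0$, then $c^Tg$ solves a homogeneous linear differential equation with zero initial data. So $c^Tg$ vanishes near $t_0$, which is excluded.

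Let $M$ be an annihilator on $[r,1]$. By (\ref{eq:deriv}), $M_t$ is a multiple of $\omega_t$ whenever $\omega_t\ne0$. Fix a rational $u\in[r,1)$ and a coordinate $l$, and work on the event $\{M^l_u\omega^l_u\ne0\}\in\F_u$. Let $\tau>u$ be the first time at which $|M^l|$ or $|\omega^l|$ falls below half of its value at $u$, capped at $(1+u)/2$. On $[u,\tau]$ the process $\rho=\omega/\omega^l$ is $\frac12$-H\"older and $M=\rho M^l$.

The process $\rho$ stopped at $\tau$ equals $M/M^l$ stopped strictly before $\tau$. It is thus a continuous semimartingale, and it has finite variation by Lemma \ref{lem:half}. Consequently
\[
\int M^l_-\,d\rho=\int dM-\int\rho\,dM^l
\]
is a continuous local martingale of finite variation on $[u,\tau]$. It vanishes, so $\rho$ is constant there. But $\rho\ne0$ and $\rho^Tg=0$, which contradicts nowhere collinearity. The event therefore has probability zero.

Hence, almost surely, $M_u=0$ at every rational $u\in[r,1)$ with $\omega_u\ne0$. These points are dense, so $M=0$, and Theorem \ref{thm:crit} applies.

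\subsection{Construction of annihilators at the half-integers}
\label{subsec:half}

Let $0\le k\le p-1$. We verify conditions (1)--(3) of Theorem \ref{thm:twin} for a uniformly bounded $z\in\ZZ_{k+1/2}$, with $M_0=e_{k+1}$ and with $\mathcal S$ containing all coordinates. Let $Y,B^1,\ldots,B^p$ be independent Wiener processes, and let $X$ and $v$ be as in that theorem.

For $k=0$, let $dz^1=\{1-(z^1)^2\}(1+v)^{-1}dB^1$ with $z^1_0=0$. This process stays in $(-1,1)$. Let $z^l=\tanh B^l$ for $l\ge2$. Then $z\in\ZZ_{1/2}$, and $M=(-z^1,1,0,\ldots,0)^T$ has the required properties.

For $k\ge1$, let $\mathcal I^k$ denote $k$-fold integration from $0$. Define the $\R^k$-valued process $q$ by
\[
q^0=1,\qquad q^l_t=t^l+\theta\,\mathcal I^k(\tanh B^l)(t),\quad1\le l\le k-1 .
\]
For a small constant $\theta>0$, the matrix $(q,q',\ldots,q^{(k-1)})$ has a uniformly bounded inverse. Hence there is a bounded, continuous, adapted process $\lambda$ with $\lambda^Tq^{(j)}=0$ for $j<k-1$ and $\lambda^Tq^{(k-1)}=1$. Put
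\[
\zeta_t=\binom10+\int_0^t\frac1{1+v_u}\binom{dB^k_u}{dB^{k+1}_u},\qquad F(x)=\frac{x}{\sqrt{1+|x|^2}},\qquad\Gamma_t=\int_0^tF(\zeta_u)\lambda_u^T\,du .
\]
The $2\times k$ matrix $\Gamma$ is bounded. The planar process $w=\Gamma q$ satisfies
\[
w^{(j)}=\Gamma q^{(j)}\quad(j<k),\qquad w^{(k)}=\Gamma q^{(k)}+F(\zeta).
\]
Define the covariates by $g=(q^T,w^T,z^{k+2},\ldots,z^p)^T$, where $z^l=\mathcal I^k(\tanh B^l)$ for $l\ge k+2$. They are uniformly bounded. The process $z^{(k)}$ is an It\^o process with continuous coefficients, and its diffusion matrix is block triangular with invertible diagonal blocks. So $z\in\ZZ_{k+1/2}$.

Write $\zeta^\perp=(-\zeta^2,\zeta^1)^T$, and let $M$ be the vector with the three blocks
\[
-\Gamma^T\zeta^\perp,\qquad\zeta^\perp,\qquad0 .
\]
Then $M_0=e_{k+1}$ and $M^Tg=(\zeta^\perp)^T(w-\Gamma q)=0$. Since $F(\zeta)^T\zeta^\perp=0$, we have $d(\Gamma^T\zeta^\perp)=\Gamma^Td\zeta^\perp$. Thus $M$ is a martingale with $\langle M,Y\rangle=0$ and $d\tr\langle M\rangle\le C(1+v)^{-2}dt$. Conditions (1)--(3) hold.

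The three subsections cover all cases. By (\ref{eq:incl}), Section \ref{subsec:holder} applies to the half-integers $H>p-\frac12$, and the construction with $k=p-1$ lies in $\HH_s$ for every $s<p-\frac12$. We have proved our main theorem.

\begin{theorem}
\label{thm:main}
Assume (H1), with $b$ and $\sigma$ known.
\begin{itemize}
\item[(i)] For non-integer $H>0$, the full law is identified over $\ZZ_H$ if and only if $H\notin\{\frac12,\frac32,\ldots,p-\frac12\}$.
\item[(ii)] For $s>0$, the full law is identified over $\HH_s$ if and only if $s\ge p-\frac12$.
\item[(iii)] In each case where identification fails, the class contains two structures with uniformly bounded covariates and the same observed law, whose effects have laws $N(\eps e_l,I)$ and $N(-\eps e_l,I)$ for some $\eps>0$ and $l\ge1$. No estimator of $E\xi_l$ from $iid$ subjects is consistent under both.
\end{itemize}
\end{theorem}

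The pairs in (iii) are not isolated. Any structure in the class can be mixed with either member of the pair, with a small weight, by a $\G_0$-measurable coin toss. The observed laws that do not determine the full law are therefore dense in total variation.

\section{Identification when the drift function is unknown}
\label{sec:b}

\citet{Maitra16} let $b$ depend on unknown parameters. Consider, then, two structures with the same observed law and the same $\sigma$, but with drift factors $b$ and $\tilde b$. (The quadratic variation reveals $\sigma$ along the path.) Assume that $b$, $\tilde b$ and $\sigma$ are $C^\infty$, and that $z\in\ZZ_{k+h}$ almost surely, with $h\ne\frac12$.

Fix $r>0$ and take $A$, $\pi$ and $\tilde\pi$ as in the proof of Theorem \ref{thm:crit}. The covariates are nowhere collinear, so $V_r$ is positive definite in both structures. By Lemma \ref{lem:tails}, $P(A)\to1$ as $N\to\infty$.

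Let $\A_j$ consist of the finite sums of processes of the two forms
\[
\varphi(X)\,q(z,\ldots,z^{(j-1)})\,\pi(f),\qquad\varphi(X)\,q(z,\ldots,z^{(j-1)})\,\tilde\pi(f),
\]
where $\varphi$ is smooth, $q$ and $f$ are polynomials, and $q=1$ if $j=0$. By Lemma \ref{lem:drift}, for $j\le k$ every element of $\A_j$ is a semimartingale whose drift lies in $\A_{j+1}$. We claim that
\begin{equation}
S\in\A_0^{p+1}\ \text{ and }\ S^Tg\equiv0\quad\Longrightarrow\quad S\equiv0 .
\label{eq:claim}
\end{equation}
Indeed, suppose that $Z=S^Tg^{(j)}\in\A_j$ for some $j<k$. Comparing drifts gives $S^Tg^{(j+1)}=\dot Z-\dot S^Tg^{(j)}\in\A_{j+1}$. By induction $S^Tg^{(k)}\in\A_k$, so it is a semimartingale. Lemma \ref{lem:rough} gives $S^1=\cdots=S^p=0$, and then $S^0=0$.

For $S\in\A_0$, let $\partial S$ be the drift of $XS$ minus $X$ times the drift of $S$. If $S\equiv0$ then $\partial S\equiv0$. Omitting the argument $X$, Lemma \ref{lem:drift} gives
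\[
\partial\{\varphi\,\pi(f)\}=\sigma^2\varphi'\,\pi(f)+b\varphi\,g^T\pi(f\xi),
\]
and the same formula holds with $\tilde\pi$ and $\tilde b$. Apply $\partial$ to $\pi(1)-\tilde\pi(1)\equiv0$ and use (\ref{eq:claim}). This gives
\begin{equation}
b\,\pi(\xi)=\tilde b\,\tilde\pi(\xi).
\label{eq:first}
\end{equation}
Applying $\partial$ to (\ref{eq:first}) shows that every row of the matrix
\[
\sigma^2\{b'\pi(\xi)-\tilde b'\tilde\pi(\xi)\}e_0^T+b^2\pi(\xi\xi^T)-\tilde b^2\tilde\pi(\xi\xi^T)
\]
is orthogonal to $g$. By (\ref{eq:claim}) the matrix vanishes. Its antisymmetric part yields $b'\pi(\xi_l)=\tilde b'\tilde\pi(\xi_l)$ for $l\ge1$. Put $w=b'\tilde b-b\tilde b'$. Together with (\ref{eq:first}), we obtain $w\,\pi(\xi_l)=0$.

Finally, apply $\partial$ to $w^2\pi(\xi_l)\equiv0$. This gives $bw^2g^T\pi(\xi_l\xi)=0$, and so $bw^2\pi(\xi_l^2)=0$ by (\ref{eq:claim}). Hence, almost surely on $A$, $w(X_t)\xi_l=0$ for almost every $t\ge r$, and then for every $t\ge r$. Let $N\to\infty$ and $r\to0$. If $w$ is analytic and vanishes on the range of $X$, which is a non-degenerate interval, then $b$ and $\tilde b$ are proportional and Theorem \ref{thm:main} applies. This establishes the next result.

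\begin{theorem}
\label{thm:b}
Let $(b,\sigma)$ and $(\tilde b,\sigma)$ be $C^\infty$ and satisfy (H1). Let two corresponding structures have the same observed law, with $z\in\ZZ_H$ almost surely and $2H$ not an integer. Then $b'\tilde b-b\tilde b'$ vanishes on the range of $X$, almost surely on the event $\{(\xi_1,\ldots,\xi_p)\ne0\}$. If this event has positive probability and $b,\tilde b$ are analytic, then $\tilde b=cb$ for a constant $c\ne0$, and $(\xi,X,z)$ and $(c\tilde\xi,X,z)$ have the same law.
\end{theorem}

\section{Identification and arbitrage with a single covariate}
\label{sec:one}

For $p=1$ the criterion has a familiar meaning. An annihilator has the form $(-zD,D)^T$, where both $D$ and $zD$ are martingales. So $D$ is a signed martingale density for $z$, viewed as a price. The absence of absolutely continuous martingale measures is a strong form of arbitrage (compare \citet{Delbaen95}). We now show that it identifies the mean slope, with no assumption on path regularity beyond continuity.

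Take two structures with integrable effects and observed law $P$. Use Lemma \ref{lem:drift} with $r=0$, $f=1$, $\varphi(x)=x$ and $A$ the whole space. It shows that $\pi(\xi)-\tilde\pi(\xi)=(-zD,D)^T$ is an annihilator, and $ED_1=E\xi_1-\tilde E\tilde\xi_1$.

Let $\mathcal K$ be the linear span of the bounded processes $G_t=\theta(z_{t\wedge\tau'}-z_{t\wedge\tau})$, where $\tau\le\tau'$ are stopping times and $\theta$ is bounded and $\F_\tau$-measurable. This space is stable under stopping. Since $D$ and $zD$ are martingales, $E[D_1G_1]=0$ for $G\in\mathcal K$. Let $G^*$ be $G$ stopped when it reaches $-1$. By continuity, $0\le1+G^*_1\le(1+G_1)^+$. Therefore
\[
E\left[|D_1|(1+G_1)^+\right]\ge\left|E[D_1(1+G_1^*)]\right|=|ED_1| .
\]
The set $\mathcal Y=\{Y:0\le Y\le|D_1|\}$ is convex and weakly compact in $L^1$. The minimax theorem of \citet{Sion58} gives
\[
\sup_{Y\in\mathcal Y}\,\inf_{G\in\mathcal K}E[Y(1+G_1)]=\inf_{G\in\mathcal K}E\left[|D_1|(1+G_1)^+\right]\ge|ED_1| .
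\]
If $ED_1\ne0$, the inner infimum on the left is positive for some $Y$. As $\mathcal K$ is linear, this forces $E[YG_1]=0$ for all $G\in\mathcal K$, and $EY>0$. Thus $z-z_0$ is a local martingale under the probability with density $Y/EY$.

Conversely, let $b/\sigma$ be bounded, and let $z$ be a continuous martingale with bounded quadratic variation. Adjoin an independent Wiener process. Theorem \ref{thm:twin} then applies with $M=(-z,1)^T$ and $\mathcal S=\{0\}$. If $z_0$ is not integrable, we first condition on $\{|z_0|\le N\}$. We arrive at the following statement.

\begin{theorem}
\label{thm:arb}
Assume (H1) and $p=1$, and consider structures with integrable effects.
\begin{itemize}
\item[(i)] If $z-z_0$ is not a local martingale under any probability $Q\ll P$, then $P$ determines $E\xi_1$.
\item[(ii)] Let $b/\sigma$ be bounded. Let $\mathfrak A$ be a Borel set of continuous paths such that every local martingale with paths in $\mathfrak A$ has bounded quadratic variation. Then $E\xi_1$ is identified over $\mathfrak A$ if and only if no local martingale has its paths almost surely in $\mathfrak A$.
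\end{itemize}
\end{theorem}

\section{Consistency and asymptotic normality in the $iid$ and non-$iid$ set-ups}
\label{sec:est}

\subsection{Assumptions}

Let $b$ and $\sigma$ be known. Along with (H1), we assume (H2) or (H3), and in either case (H4).
\begin{itemize}
\item[(H2)] The covariates are $C^k$ and $z^{(k)}=\Theta B^h+f$. Here $B^h$ is a standard $p$-dimensional fractional Brownian motion with index $h\ne\frac12$, $\Theta$ is a non-random invertible matrix, and the random path $f$ has a finite $\alpha$-H\"older seminorm $[f]_\alpha$ for some $\alpha\in(h,1]$. Put
\[
K=\max_{l\le k}\|z^{(l)}\|_\infty+[f]_\alpha+\|(\sigma/b)(X)\|_\infty .
\]
\item[(H3)] The covariates are $C^{p+1}$ and $\mathbb W_t=(g_t,g_t',\ldots,g_t^{(p)})$ is invertible for all $t$. Put
\[
K=\|z^{(p+1)}\|_\infty+\|\mathbb W^{-1}\|_\infty+\|(\sigma/b)(X)\|_\infty .
\]
\item[(H4)] There are constants $C$ and $\kappa$ such that $\|K\|_q\le Cq^\kappa$ for all $q\ge2$.
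\end{itemize}
No independence is required in (H2). For instance, if $\sigma/b$ is bounded, then $f'$ may be any bounded, unknown, non-anticipating functional of $(\xi,X,z)$. By (\ref{eq:order}), a single covariate path reveals $k$, $h$ and $\Theta\Theta^T$, so we treat these as known. Below, $C$, $\kappa$ and $\gamma>0$ are constants that may change from line to line.

\subsection{An exactly unbiased estimator}

Let $I_j=(1-2^{1-j},1-2^{-j}]$ for $j\ge1$. Suppose that we have an $\R^{p+1}$-valued $(\F_t)$-predictable instrument $a$ for which the matrices $A_j=\int_{I_j}a_tg_t^T\,dt$ satisfy
\begin{equation}
\|I-A_j\|_q\le Cq^\kappa2^{-\gamma j},\qquad\Big\|\sup_{t\in I_j}|a_t\,(\sigma/b)(X_t)|\Big\|_q\le Cq^\kappa2^{\kappa j}
\label{eq:reg}
\end{equation}
for all $j\ge1$ and $q\ge2$. Put $R_0=I$ and $R_j=R_{j-1}(I-A_j)$, and let $\phi_t=R_{j-1}a_t\,(\sigma/b)(X_t)$ on $I_j$. Define the statistics
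\begin{equation}
\hat\xi=\sum_{j\ge1}R_{j-1}\int_{I_j}\frac{a_t}{b(X_t)}\,dX_t,\qquad\Omega=\int_0^1\phi_t\phi_t^T\,dt .
\label{eq:est}
\end{equation}
Each interval corrects the error left by the earlier ones, and the weights use only the past.

Since $R_{j-1}A_j=R_{j-1}-R_j$, the $J$-th partial sum in (\ref{eq:est}) equals $(I-R_J)\xi+\int_0^{1-2^{-J}}\phi\,dW$. H\"older's inequality gives
\[
\|R_j\|_q\le\prod_{l\le j}\|I-A_l\|_{qj}\le\{C(qj)^\kappa\}^j\,2^{-\gamma j(j+1)/2},
\]
which decays faster than any geometric sequence. Hence $R_j\to0$ almost surely, and by (\ref{eq:reg}) $\Omega$ has finite moments of all orders. Therefore
\begin{equation}
\hat\xi=\xi+\int_0^1\phi_t\,dW_t,\qquad\int_0^1\phi_tm_t^T\,dt=I .
\label{eq:exact}
\end{equation}

\subsection{Verification of the regularity condition}

We construct $a$ on $I_j$ and verify (\ref{eq:reg}). Let $s$ be the left end of $I_j$, and let $\delta=2^{-j}$ be its length.

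\subsubsection{Fractional covariates}

Assume (H2). Divide $I_j$ into $N=2^j$ cells of length $\epsilon=4^{-j}$. Fix a smooth non-zero function $\psi\ge0$ with compact support in $(0,1)$. For $0\le i<N$ put $\psi_i(t)=\psi((t-s)/\epsilon-i)$ and
\[
D_i=(-1)^{k+1}\int\psi_i^{(k+1)}z\,dt=-\int\psi_i'\,z^{(k)}\,dt=\epsilon^h\Theta G_i+r_i .
\]
Here $G_i=-\epsilon^{-h}\int\psi_i'B^h\,dt$, and $|r_i|\le CK\epsilon^\alpha$ because $\int\psi_i'=0$. The $G_i$ form a centered stationary Gaussian sequence with independent coordinates. Integrating the covariance of $B^h$ by parts, we find that each coordinate has autocovariance
\[
\varrho(l)=h(2h-1)\iint\psi(u)\psi(u')\,(l+u'-u)^{2h-2}\,du\,du',\qquad l\ge1 .
\]
Thus $|\varrho(l)|\le Cl^{2h-2}$, and $\varrho(1)\ne0$ precisely because $h\ne\frac12$. Define
\[
a_t^*=(-1)^{k+1}\,\Xi^{-1}\sum_{i=1}^{N-1}D_{i-1}\psi_i^{(k+1)}(t),\qquad\Xi=(N-1)\,\epsilon^{2h}\varrho(1)\,\Theta\Theta^T .
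\]
This process is predictable, since on each cell it uses only the preceding cell. It satisfies $\int a^*dt=0$ and
\[
\hat\Gamma:=\int a^*z^Tdt=\Xi^{-1}\sum_{i=1}^{N-1}D_{i-1}D_i^T .
\]

The matrix $(N-1)^{-1}\sum G_{i-1}G_i^T$ has mean $\varrho(1)I$. By the formula for Gaussian fourth moments, its entries have variance at most
\[
CN^{-1}\sum_{l=0}^{N}(1+l)^{4h-4}\le CN^{-2\gamma}.
\]
A polynomial $Z$ of degree two in Gaussian variables satisfies $\|Z\|_q\le(q-1)\|Z\|_2$ for $q\ge2$ (hypercontractivity; see \citet{Janson97}). By (H4) and the Cauchy--Schwarz inequality, the terms involving $r_i$ contribute at most $Cq^\kappa\epsilon^{\alpha-h}$ to $\hat\Gamma$ in $L^q$. Hence $\|\hat\Gamma-I\|_q\le Cq^\kappa2^{-\gamma j}$.

Take $a_t=(\delta^{-1}-z_s^Ta_t^*,\ (a_t^*)^T)^T$, and let $\bar z$ be the average of $z$ over $I_j$. Then
\[
A_j=\begin{pmatrix}1&(\bar z-z_s)^T+z_s^T(I-\hat\Gamma)\\0&\hat\Gamma\end{pmatrix}.
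\]
Since $\|\bar z-z_s\|_q\le Cq^\kappa\delta^h$, the first bound in (\ref{eq:reg}) follows. The second follows from (H4) and $\sup|a^*|\le C\epsilon^{-k-1}|\Xi^{-1}|\sum_i|D_i|$.

\subsubsection{Smooth covariates}

Assume (H3), and let $\mathbf e(u)=(1,u,\ldots,u^p/p!)^T$. Let $\mathbf e^*$ be the vector of polynomials of degree at most $p$ with $\int_0^\delta\mathbf e^*\mathbf e^Tdu=I$. By scaling, $|\mathbf e^*|\le C\delta^{-p-1}$ on $[0,\delta]$. Taylor's formula gives $|g_t-\mathbb W_s\mathbf e(t-s)|\le K\delta^{p+1}$ on $I_j$. The choice $a_t=(\mathbb W_s^T)^{-1}\mathbf e^*(t-s)$ therefore satisfies
\begin{equation}
|I-A_j|\le CK^2\delta,\qquad|a_t\,(\sigma/b)(X_t)|\le CK^2\delta^{-p-1}.
\label{eq:smooth}
\end{equation}
With (H4), this gives (\ref{eq:reg}).

\subsection{Asymptotic normality and exact inference}

Now let $\hat\xi^i$ and $\Omega_i$ be computed for $n$ independent subjects. By (\ref{eq:exact}) and the It\^o isometry,
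\begin{equation}
E[\hat\xi^i\mid\xi^i]=\xi^i,\qquad E[\hat\xi^i(\hat\xi^i)^T-\Omega_i\mid\xi^i]=\xi^i(\xi^i)^T .
\label{eq:unbiased}
\end{equation}
In the $iid$ set-up, the central limit theorem and the delta method apply directly to these statistics.

In the non-$iid$ set-up, the errors $\hat\xi^i-\xi^i$ are independent and centered, with covariances $E\Omega_i$. If the constants in the assumptions are common to all subjects, the moments of these errors and of $\Omega_i$ are bounded uniformly in $i$. Write $V^i$ for the matrix $V_1$ of subject $i$. For a unit vector $c$, the second identity in (\ref{eq:exact}) and the Cauchy--Schwarz inequality give
\[
1\le(c^TE\Omega_i\,c)\,(c^TEV^ic).
\]
So $E\Omega_i$ is bounded below whenever $EV^i$ is bounded above. Lyapunov's theorem then applies to the errors, and the weak law of large numbers applies to the $\Omega_i$.

Finally, suppose that (H3) holds with $K$ bounded by a known constant. By (\ref{eq:smooth}), $\Omega\le\bar\omega I$ for a known constant $\bar\omega$. The stochastic exponential of $\mathrm iu^T\int\phi\,dW$ is then a bounded martingale, so
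\[
E\left[\exp\left(\mathrm iu^T(\hat\xi-\xi)+\tfrac12u^T\Omega u\right)\,\middle|\,\G_0\right]=1 .
\]
Put $\xi^*=\hat\xi+(\bar\omega I-\Omega)^{1/2}\eta$, where $\eta\sim N(0,I)$ is drawn independently. The last display says that $E[\exp(\mathrm iu^T(\xi^*-\xi))\mid\G_0]=\exp(-\bar\omega|u|^2/2)$. The next theorem collects these conclusions.

\begin{theorem}
\label{thm:clt}
Let $b$ and $\sigma$ be known. Assume (H1), either (H2) or (H3), and (H4), with the same constants for all subjects, and let the subjects be independent. Then (\ref{eq:unbiased}) holds for every subject, and the following are true.
\begin{itemize}
\item[(i)] In the $iid$ set-up with $E|\xi|^2<\infty$, the mean $\hat\mu_n=n^{-1}\sum_i\hat\xi^i$ is strongly consistent for $E\xi$, and
\[
\sqrt n\,(\hat\mu_n-E\xi)\stackrel{\mathcal L}{\rightarrow}N\left(0,\operatorname{Var}\xi+E\Omega\right).
\]
If $E|\xi|^4<\infty$, the sample covariance of the $\hat\xi^i$ minus $n^{-1}\sum_i\Omega_i$ is a $\sqrt n$-consistent, asymptotically normal estimator of $\operatorname{Var}\xi$.
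\item[(ii)] In the non-$iid$ set-up, where the initial values and the feedback may vary with $i$ and the $\xi^i$ may be non-random, if $\sup_iE\tr V^i<\infty$ then
\[
\Big(\sum_{i=1}^n\Omega_i\Big)^{-1/2}\sum_{i=1}^n(\hat\xi^i-\xi^i)\stackrel{\mathcal L}{\rightarrow}N(0,I).
\]
\item[(iii)] Under (H3) with $K$ bounded by a known constant, $\xi^*-\xi\sim N(0,\bar\omega I)$, independently of $\xi$.
\end{itemize}
\end{theorem}

For $iid$ effects with law $N(\mu,\Sigma)$, part (iii) turns the data into an exact sample from $N(\mu,\Sigma+\bar\omega I)$. Classical and Bayesian procedures for a normal sample, Hotelling's confidence region for instance, then apply without a model for the feedback.

\section{Summary and conclusion}
\label{sec:conclusion}

\citet{Maitra16} studied inference in systems of $SDE$s whose covariates are given in advance. We have let the covariates react to the response and to the subject's own coefficients, which in discrete time generally destroys identification. In continuous time the obstruction is a martingale orthogonal to the covariates. Among covariates of exact non-integer order it can occur only at $H=\frac12,\ldots,p-\frac12$. Among nowhere collinear H\"older covariates it can occur only below $p-\frac12$. In all other cases on these two scales, the data determine the joint law of the effects, the covariates and the response. Under the conditions of Section \ref{sec:est}, population means and covariances can be estimated at the parametric rate.

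Several questions remain open. Theorems \ref{thm:crit} and \ref{thm:twin} match on the classes $\ZZ_H$ and $\HH_s$, but for a general class of paths they leave a gap, because Theorem \ref{thm:twin} needs conditions (1)--(3). Our estimator requires a known $b$ that does not vanish along the path, and we make no claim about its efficiency. Lastly, every positive result here uses the fine structure of continuously observed paths. How fast the sampling frequency must grow with $n$ for Theorem \ref{thm:clt} to survive discretization is not settled here.

\end{document}
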